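# Where to Place the Bottleneck: Age of Information in Error-Free M/M/1 Dumbbell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates relayed over a satellite constellation often share one segment of their route with other traffic. We ask where along the route this bottleneck should be. We consider Poisson traffic and error-free First Come First Serve (FCFS) links with independent exponential service times, for which the delay distribution does not depend on the answer. We prove that the Age of Information (AoI) does. If the unshared links have equal rates, the AoI decreases stochastically with every step that moves the shared segment toward the middle of the route. This holds for every stable load and for any length and rates of the segment. If the unshared links have arbitrary rates, the two ends are tied and have a strictly higher average AoI than every interior placement. The gain never exceeds the mean interarrival time at the bottleneck, and it can be of order $\sqrt K$ on a route of $K$ unit-rate links.

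## I. Introduction

An update sent through a Low Earth Orbit constellation crosses several inter-satellite links before it reaches the ground. Some carry little else, while others, such as the links between orbital planes, collect many flows. For tracking applications, the quality of the route is measured by the AoI, the age of the newest update available at the receiver [2].

Chiariotti, Vikhrova, Soret and Popovski [1] model such routes as $M/M/1$ queues in series with cross traffic, and bound their average AoI. From their dumbbell scenario they draw an informal routing guideline: put the bottleneck as close to the source as possible, because it spaces the packets out for the remaining links.

Their bounds cannot test this guideline. In an error-free FCFS dumbbell, moving the bottleneck leaves unchanged the load of each link, the delay distribution, the Poisson law of the delivery instants, and the mean Peak AoI (PAoI). If the bottleneck is merely a slow link, it also leaves the AoI unchanged [3]. We therefore ask: *when the bottleneck is created by cross traffic, does its position matter, and which position is best?*

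It does matter, and in this model the earliest position is the worst, tied with the latest. When the other links have equal rates, the middle is best for all AoI thresholds at once.

Sec. II reviews earlier work and lists the results. Sec. III describes the model and reduces the AoI to the motion of two consecutive updates. Sec. IV proves the results, Sec. V evaluates an example, and Sec. VI concludes.

## II. Related work and contributions

Weber [3] proved that FCFS exponential servers in series can be permuted without changing the law of the output, for any input. Without cross traffic, this implies the insensitivity of the AoI to server order that is observed numerically in [4]. The average AoI of a line of preemptive memoryless servers is also insensitive to order [5].

With cross traffic, exact results are available for a single FCFS queue [6], [7]. For multi-hop routes, the closest works are the bounds in [1] and the expression in [8], which adds one term per node. That expression does not depend on the order of the nodes, so Theorem 1 below shows that it cannot be exact for dumbbells.

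The classical literature on ordering queues concerns delay or throughput. There, order matters because service is not exponential [9], [10], or because buffers are finite, in which case slow servers tend to belong at the ends [11]. Neither cause is present here. We know of no earlier theorem that ranks the positions of a shared FCFS link by AoI.

We borrow several tools. Tandem queues were solved through the Robinson–Schensted–Knuth (RSK) correspondence in [12], and our handling of the stationary boundary by a corner weight follows [13]. The gluing of two Gelfand–Tsetlin patterns into a rectangular one is from [14], where it proves an identity of Okada. The step (7) is a case of the composition formula of total positivity [16]. The new ingredient is the sign identity (15), which measures the failure of a shared segment to commute with an unshared link.

For the error-free model of Sec. III, our contributions are:

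- **Distribution (Theorem 1).** With equal unshared links, each step of the bottleneck toward the middle reduces the AoI in the stochastic order and the PAoI in the convex order.
- **Unequal links (Theorem 2).** With arbitrary rates, the ends are strictly worse on average than all interior placements. We also give an exchange rule for dividing the links between the two sides.
- **Size (Theorem 3).** Placement changes the average AoI by at most the mean interarrival time at the bottleneck, and this order of magnitude is attained on long routes.

## III. System model

A source generates updates as a Poisson process of rate $\lambda$. They cross a group $U$ of *private* links, then a *shared segment* of $r\ge1$ links, and then a group $V$ of private links. Independent Poisson cross traffic of rate $\theta>0$ enters at the start of the segment and leaves at its end.

All links are error-free FCFS queues with infinite buffers. Service times are independent and exponential, with a rate that depends only on the link. The system is stable and in steady state. The case $r=1$ is the dumbbell of [1] without erasures.

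| Notation | Definition |
|---|---|
| $\Lambda=\lambda+\theta$ | Total rate in the shared segment |
| $\mu_k$, $\alpha_k=\mu_k-\Lambda>0$ | Service and response rates of shared link $k$ |
| $\nu$, $\beta=\nu-\lambda>0$ | Service and response rates of a private link |
| $U+\nu$ | Group $U$ with one more link of rate $\nu$ |
| $\Delta(U,V)$, $\bar\Delta(U,V)$ | Stationary AoI and its mean |
| $\xi(U,V)$, $T$ | PAoI and end-to-end delay |
| $(g\wedge h)(y,z)$ | $g(y)h(z)-g(z)h(y)$ |

We use three known facts.

**(F1)** A stationary FCFS exponential tandem with Poisson input, observed in reverse time, is the same tandem with its links in the opposite order. In particular, its output is Poisson [17].

**(F2)** On an overtake-free path of such queues, the system times of a typical packet are independent and exponential with the response rates [18]. Hence the law of $T$ does not depend on the placement.

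**(F3)** For in-order delivery at rate $\lambda$, we have [19]

$$P(\Delta\le\tau)=\lambda\left(\mathbb E[(\tau-T)^+]-\mathbb E[(\tau-\xi)^+]\right).\tag{1}$$

### A. AoI and the gap between two updates

Take a typical update, the *leader*, and the next update, the *follower*. Let $Y$ and $Z$ be the time gaps between them at the entrance and at the exit of the shared segment. Let $G$ be the time from the leader's entrance to the follower's exit. The PAoI is the leader's delay in $U$, plus $G$, plus the follower's delay in $V$.

Suppose that the pair reaches a private link with gap $y$. Let $D\sim\mathrm{Exp}(\beta)$ be the leader's system time and $S\sim\mathrm{Exp}(\nu)$ the follower's service time. The follower's delay is $(D-y)^++S$, and the new gap is $(y-D)^++S$. For $s\ge0$, we therefore define

$$P_\nu g(y)=\mathbb E\left[e^{-s((D-y)^++S)}\,g\big((y-D)^++S\big)\right].$$

Let $P_V$ be the product of these operators along $V$. By (F2), $\varphi_V=P_V1$ is the Laplace transform of the follower's delay in $V$, given the entrance gap.

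The three parts of the route decouple as follows.

*Upstream.* Apply (F1) to $U$, which exchanges the roles of the two updates. Their history in $U$ is then a function of $Y$, the later gaps at the entrance of the segment, and the reversed service times. Their future depends on $Y$, the earlier gaps, and independent cross traffic and service times. History and future are thus independent given $Y$.

*Downstream.* View the segment as a tandem with input rate $\Lambda$, whose packets are independently marked as updates with probability $\lambda/\Lambda$. By (F1), $(Y,Z,G)$ is independent of the marked output before the leader's departure. It is therefore independent of the leader's system times in $V$.

We conclude that

$$\mathbb E[e^{-s\xi(U,V)}]=B(\varphi_U,\varphi_V),\qquad B(g,h):=\mathbb E[g(Y)e^{-sG}h(Z)].\tag{2}$$

Here $U$ is read in reverse order, which we will see is immaterial. By (F1), $(Y,Z,G)$ and $(Z,Y,G)$ have the same law, so $B$ is symmetric.

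For the mean, let $Y_{\rm in}$ and $Y_{\rm out}$ be the gaps at the source and at the receiver. Both are $\mathrm{Exp}(\lambda)$. The follower's delay is $T'=T+Y_{\rm out}-Y_{\rm in}$, where the leader's delay $T$ is independent of $Y_{\rm in}$. With $f(y)=\lambda y-1$, the formula $\bar\Delta=\lambda\mathbb E[Y_{\rm in}T'+Y_{\rm in}^2/2]$ of [2] becomes

$$\bar\Delta(U,V)=\mathbb E[T]+\frac{\Gamma(U,V)}{\lambda},\qquad \Gamma(U,V)=\mathrm{Corr}(Y_{\rm in},Y_{\rm out})=\mathbb E[P_Uf(Y)\,P_Vf(Z)],\tag{3}$$

where the operators are taken at $s=0$. The best placement is thus the one that best decorrelates the two gaps.

### B. The private links

Let $\mathcal E$ be the linear span of the constant $1$ and the functions $y^je^{-ay}$ with $a>0$ and integer $j\geq0$. Define

$$\nabla g=sg-g',\qquad \mathcal L=(\partial_y-s)(\partial_y-\lambda),$$

$$A_\nu g(y)=\int_y^\infty\nu e^{-(\nu+s)(x-y)}g(x)\,dx,\qquad C_\nu g(y)=\int_0^y\beta e^{-\beta(y-x)}g(x)\,dx.$$

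For $g\in\mathcal E$, put $k=A_\nu g$ and $h=P_\nu g$. Conditioning on $D$ gives $h=C_\nu k+\frac{\beta}{\beta+s}k(0)e^{-\beta y}\in\mathcal E$. Hence $h'+\beta h=\beta k$ and $\nabla h(0)=0$, while $(\nu+s)k-k'=\nu g$. With $c_\nu=\nu(\beta+s)$ and $w_\nu=\nu\beta$, these relations give

$$(c_\nu-\mathcal L)P_\nu g=w_\nu g,\qquad \nabla P_\nu g(0)=0,\qquad\nabla P_\nu g=C_\nu A_\nu\nabla g.\tag{4}$$

The homogeneous solutions of the first equation are $e^{(\nu+s)y}$ and $e^{-\beta y}$. The first two equations therefore determine $P_\nu g$ uniquely in $\mathcal E$, which yields the resolvent identity

$$\frac{P_\nu}{w_\nu}-\frac{P_{\nu'}}{w_{\nu'}}=(c_{\nu'}-c_\nu)\frac{P_\nu P_{\nu'}}{w_\nu w_{\nu'}}.\tag{5}$$

In particular, the operators commute, as expected from [3]. From now on, $U$ and $V$ are multisets of rates.

By (4), $\nabla\varphi_V=s\,\omega_V$, where

$$\omega_V(y)=\Big(\prod_{\nu\in V}C_\nu A_\nu\Big)1(y)=\mathbb E\left[e^{-s\sum_jS_j}\mathbf 1\{H_V<y\}\right],\qquad H_V=\max_k\Big(\sum_{j\le k}D_j-\sum_{j<k}S_j\Big),\tag{6}$$

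and $\omega_\emptyset=1$. The event $\{H_V<y\}$ says that the follower never waits in $V$.

Call a function of $(s,y,z)$ a *positive transform* if, for all $0<y<z$, it is the Laplace transform in $s$ of a nonzero nonnegative measure on $[0,\infty)$. For $W\neq\emptyset$, the function

$$(1\wedge\omega_W)(y,z)=\mathbb E\left[e^{-s\sum_j S_j}\mathbf 1\{y\le H_W<z\}\right]$$

is a positive transform. Moreover, an antisymmetric function integrates to zero against a symmetric weight over a square, so for $y<z$,

$$\begin{aligned}
(A_\nu g\wedge A_\nu h)(y,z)&=\int_y^z\!\!\int_z^\infty\nu^2e^{-(\nu+s)(x+x'-y-z)}(g\wedge h)(x,x')\,dx'dx,\\
(C_\nu g\wedge C_\nu h)(y,z)&=\int_0^y\!\!\int_y^z\beta^2e^{-\beta(y+z-x-x')}(g\wedge h)(x,x')\,dx'dx.
\end{aligned}\tag{7}$$

Both operations preserve positive transforms. Starting from $W=V\setminus U$ and adding the links of $U$ to both sides proves the following.

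**Lemma 1.** *If $U\subsetneq V$, then $\omega_U\wedge\omega_V$ is a positive transform.*

## IV. Age of Information ordering and bounds

By (4), the effect of moving a private link across the segment is governed by $B(\mathcal Lg,h)-B(g,\mathcal Lh)$. We first show that this expression has a kernel of constant sign, and then derive the consequences for the AoI.

### A. A sign identity for the shared segment

**Patterns.** Fix $t>0$ and integers $L>m\ge1$. A *pattern* is an array $x_i^\ell$, with rows $1\le i\le m$ and levels $0\le\ell\le L$, such that

$$x_i^0=0,\qquad x_i^L=t,\qquad x_i^{\ell-1}\le x_i^\ell\le x_{i-1}^{\ell-1}.$$

The last inequality is omitted for $i=1$. These conditions force $x_i^\ell=0$ for $\ell<i$ and $x_i^\ell=t$ for $\ell\ge L-m+i$. The other entries are free. Giving step $\ell$ a rate $X_\ell$, we integrate over the free entries to define

$$R_m(X_1,\dots,X_L;t)=\int\exp\Big(-\sum_{\ell}X_\ell\sum_i(x_i^\ell-x_i^{\ell-1})\Big)dx.$$

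This function is symmetric in the rates. Indeed, reflect each entry of level $\ell$ within the interval allowed by levels $\ell\pm1$. This map, the Bender–Knuth involution, preserves volume and exchanges the total increments of steps $\ell$ and $\ell+1$.

We use RSK in its form for real entries [15]. It is a volume-preserving bijection between nonnegative $p\times m$ matrices and pairs of interlacing sequences, of lengths $p$ and $m$, with a common final vector. The total increments of the two sequences are the row sums and the column sums. The largest entry is the last passage time $G^+$, the maximum weight of a monotone path between opposite corners.

When $G^+\le t$, follow the first sequence by the second in reverse order, prepending one more entry $t$ at each step, as in [14]. This gives a bijection onto the patterns with $L=p+m$. Each of the last $m$ increments is $t$ minus a column sum. For independent entries with laws $\mathrm{Exp}(\rho_k-\eta_i)$, we obtain

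$$P(G^+\le t)=\prod_{k,i}(\rho_k-\eta_i)\;e^{t\sum_i\eta_i}\,R_m(\boldsymbol\rho,\boldsymbol\eta;t).\tag{8}$$

**The transform of the segment.** Number the packets in the segment so that the leader is $0$ and the follower is $n$. The index $n\ge1$ has probability $\lambda\theta^{n-1}/\Lambda^n$ and is independent of the unmarked system.

The departure time of packet $i$ from link $k$ satisfies

$$G(i,k)=\max\{G(i-1,k),G(i,k-1)\}+S_{i,k}.$$

It is thus a last passage time on $\{0,\dots,n\}\times\{0,\dots,r\}$ with independent weights:

- zero at $(0,0)$;
- the $\mathrm{Exp}(\Lambda)$ interarrival times at $(i,0)$;
- the leader's $\mathrm{Exp}(\alpha_k)$ system times at $(0,k)$;
- the $\mathrm{Exp}(\mu_k)$ service times elsewhere.

In this notation, $Y=G(n,0)$, $G=G(n,r)$ and $Z=G-G(0,r)$.

Let $s>0$, $g(y)=e^{-ay}$ and $h(z)=e^{-bz}$, where for now $a>b$ and $0\le b<\min_k\alpha_k$. We have

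$$g(Y)e^{-sG}h(Z)=e^{-aY+bG(0,r)}\,e^{-(b+s)G}.$$

The first factor tilts the boundary rates to $\Lambda+a$ and $\alpha_k-b$, with normalizing constant $(\frac{\Lambda}{\Lambda+a})^n\prod_k\frac{\alpha_k}{\alpha_k-b}$. Add an independent $\mathrm{Exp}(a-b)$ weight at $(0,0)$, and call the new passage time $G^+$. Under the tilted law,

$$\mathbb E[e^{-(b+s)G}]=\frac{(a+s)(b+s)}{a-b}\int_0^\infty e^{-(b+s)t}P(G^+\le t)\,dt.$$

Now (8) applies with $\boldsymbol\rho=(\Lambda+a,\boldsymbol\mu)$ and $\boldsymbol\eta=(\Lambda+b,0^n)$, where $0^n$ denotes $n$ zeros. Writing $M=\prod_k\mu_k$ and $\bar\alpha=\prod_k\alpha_k$, and using the symmetry of $R$, we get

$$B(g,h)=\lambda\bar\alpha(a+s)(b+s)\sum_{n\ge1}\theta^{n-1}M^n\int_0^\infty e^{(\Lambda-s)t}R_{n+1}(\Lambda+a,\Lambda+b,0^n,\boldsymbol\mu;t)\,dt.\tag{9}$$

Fix level 2 of the pattern at $(x_1^2,x_2^2)=(z,y)$. Let $\sigma_n(y,z,t)$ be the integral of the weight of steps $3,\dots,n+r+2$ over the free entries of the later levels. It is positive for $0<y<z<t$, and it is still symmetric in its rates $(0^n,\boldsymbol\mu)$.

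The first two steps contribute

$$\int_y^ze^{-(\Lambda+a)x-(\Lambda+b)(y+z-x)}dx=e^{-\Lambda(y+z)}\frac{(g\wedge h)(y,z)}{a-b}.$$

Since $\nabla g=(a+s)g$ and $\nabla h=(b+s)h$, equation (9) becomes

$$(a-b)B(g,h)=\lambda\bar\alpha\sum_{n\ge1}\theta^{n-1}M^nI[\sigma_n],\tag{10}$$

where

$$I[\sigma]=\int_{0<y<z<t}e^{-st+\Lambda(t-y-z)}\,\sigma(y,z,t)\,(\nabla g\wedge\nabla h)(y,z)\,dy\,dz\,dt.$$

All terms in (10) are nonnegative, and their sum is finite.

**Removing one packet.** We now compare $\sigma_{n+1}$ with $\sigma_n$. The patterns of $\sigma_{n+1}$ have $n+2$ rows. We order their rates as $(0^n,\mu_1,\dots,\mu_r,0)$ on steps $3,\dots,n+r+3$.

Among the entries that are not forced to vanish, the smallest is $c=x_{n+2}^{n+2}\in[0,y]$. Subtract $c$ from all of them. From step 3 onward, the only increments that change are the first moves of rows $3,\dots,n+2$. These occur at steps of rate zero, so the weight is unchanged.

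After the subtraction, the first $n+1$ rows form a pattern counted by $\sigma_n(y-c,z-c,t-c)$. The last row starts from $0$ at level $n+2$. It makes $r$ moves $S_1,\dots,S_r$ with weight $\prod_ke^{-\mu_kS_k}$, and then jumps to $t-c$ at rate zero. Its only constraints are

$$S_1+\dots+S_k\le x_{n+1}^{n+1+k},\qquad k=1,\dots,r.\tag{11}$$

Multiplied by $M$, the integral over the last row is the probability of (11) for independent $S_k\sim\mathrm{Exp}(\mu_k)$. This probability is strictly less than one. Let $\tilde\sigma_n$ be the integral that defines $\sigma_n$, with this probability inserted as a factor. We have shown that

$$M\sigma_{n+1}(y,z,t)=\int_0^y\tilde\sigma_n(y-c,z-c,t-c)\,dc,\qquad 0\le\tilde\sigma_n<\sigma_n.\tag{12}$$

For $n=1$ there is no third row, and so $\sigma_1(y,z,t)=\sigma_1(0,z-y,t-y)$.

Put $q=a+b+s+\Lambda$. Adding $c$ to $y$, $z$ and $t$ multiplies the weight in $I$ by $e^{-qc}$. Hence

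$$qM\,I[\sigma_{n+1}]=I[\tilde\sigma_n],\qquad qI[\sigma_1]=I_0:=\int_{0<z<t}e^{-st+\Lambda(t-z)}\sigma_1(0,z,t)(\nabla g\wedge\nabla h)(0,z)\,dz\,dt.\tag{13}$$

**The identity.** Since $\mathcal Lg=(a+s)(a+\lambda)g$, and similarly for $h$,

$$B(\mathcal Lg,h)-B(g,\mathcal Lh)=(q-\theta)(a-b)B(g,h).$$

Substituting (10) and (13) gives

$$B(\mathcal Lg,h)-B(g,\mathcal Lh)=\lambda\bar\alpha MI_0-\int_{0<y<z<t}e^{-st}N(y,z,t)(\nabla g\wedge\nabla h)(y,z)\,dy\,dz\,dt,\tag{14}$$

where

$$N(y,z,t)=\lambda\bar\alpha\,e^{\Lambda(t-y-z)}\sum_{n\ge1}(\theta M)^n(\sigma_n-\tilde\sigma_n)(y,z,t)>0.$$

It remains to remove the restrictions on $a$ and $b$. Both integrals in (14) are finite for $b=0$ and every $a=a_0>0$. For $y<z$ and complex $a,b$ with nonnegative real parts,

$$|e^{-ay-bz}-e^{-az-by}|\le e^{-\mathrm{Re}(a+b)y}\min\{2,|a-b|(z-y)\}.$$

If $\mathrm{Re}(a+b)\ge a_0$, this is at most a locally bounded multiple of $e^{-a_0y}-e^{-a_0z}$. By analytic continuation and dominated convergence, (14) holds for all $a,b\ge0$, the case $a=b=0$ being trivial. It may also be differentiated in any positive exponent. By bilinearity, it holds for all $g,h\in\mathcal E$.

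Finally, $I_0$ vanishes when $\nabla g(0)=\nabla h(0)=0$. This proves the following.

**Lemma 2.** *There is a function $N>0$, which does not depend on $s$, such that for all $s>0$ and all $g,h\in\mathcal E$ with $\nabla g(0)=\nabla h(0)=0$,*

$$B(\mathcal Lg,h)-B(g,\mathcal Lh)=-\int_{0<y<z<t}e^{-st}N(y,z,t)\,(\nabla g\wedge\nabla h)(y,z)\,dy\,dz\,dt.\tag{15}$$

### B. Ordering of the AoI distribution

We move one private link of rate $\nu$ from after the segment to before it. Let $u=\varphi_{U+\nu}$ and $v=\varphi_{V+\nu}$. By (4), both satisfy the boundary condition of Lemma 2, and

$$w_\nu\varphi_U=(c_\nu-\mathcal L)u,\qquad w_\nu\varphi_V=(c_\nu-\mathcal L)v.$$

Equation (2) then gives

$$\mathbb E[e^{-s\xi(U+\nu,V)}]-\mathbb E[e^{-s\xi(U,V+\nu)}]=B(u,\varphi_V)-B(\varphi_U,v)=\frac{B(\mathcal Lu,v)-B(u,\mathcal Lv)}{w_\nu}.$$

Let $\delta(\tau)=P(\Delta(U+\nu,V)\le\tau)-P(\Delta(U,V+\nu)\le\tau)$. The two routes have the same delay distribution. By (1), the Laplace transform of $\delta$ is therefore $-\lambda/s^2$ times the difference above. Using (15) and $\nabla\varphi=s\omega$, we get

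$$\int_0^\infty e^{-s\tau}\delta(\tau)\,d\tau=\frac{\lambda}{w_\nu}\int_{0<y<z<t}e^{-st}N(y,z,t)\,(\omega_{U+\nu}\wedge\omega_{V+\nu})(y,z)\,dy\,dz\,dt.$$

If $U\subsetneq V$, Lemma 1 shows that the right side is the Laplace transform of a nonzero nonnegative measure. The function $\delta$ is continuous by (1). Uniqueness of Laplace transforms then implies that $\delta\ge0$ and $\int\delta>0$.

By (1), this also orders $\mathbb E[(\tau-\xi)^+]$ for every $\tau$. Since $\mathbb E[\xi]=\mathbb E[T]+1/\lambda$ on both routes, this is the convex order. Together with the symmetry of $B$, we obtain the main result.

**Theorem 1.** *In the model of Sec. III, $\Delta(U,V)$ and $\Delta(V,U)$ have the same law. If $U\subsetneq V$, then for every $\nu>\lambda$,*

$$P\big(\Delta(U+\nu,V)>\tau\big)\le P\big(\Delta(U,V+\nu)>\tau\big)\qquad\text{for all }\tau\ge0.$$

*The means are strictly ordered, and $\xi(U+\nu,V)$ is smaller than $\xi(U,V+\nu)$ in the convex order.*

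*In particular, if all private links have the same rate, every step that brings the shared segment closer to the middle of the route reduces the AoI stochastically, and reduces its mean strictly.*

Taking $U=\emptyset$ also gives a statement for arbitrary rates. If the route starts with the bottleneck and has at least two private links, moving any one of them in front of the bottleneck improves the AoI stochastically.

### C. Average AoI with unequal private links

We reduce unequal links to equal ones. Set $s=0$, so that $c_\nu=w_\nu$, and choose a rate $\nu_*$ larger than all private rates. With $p_\nu=w_\nu/w_{\nu_*}$, identity (5) reads $P_\nu=p_\nu P_{\nu_*}+(1-p_\nu)P_\nu P_{\nu_*}$. Iterating it gives

$$P_\nu=\sum_{k\ge1}p_\nu(1-p_\nu)^{k-1}P_{\nu_*}^k.$$

This holds on $\mathcal E$, and hence as an identity of Markov kernels.

A link of rate $\nu$ thus acts on the gap like a geometric number $J_\nu\ge1$ of links of rate $\nu_*$. Let $J_U$ and $J_V$ be the sums of these independent numbers over $U$ and $V$. Then

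$$\Gamma(U,V)=\mathbb E[\Gamma_*(J_U,J_V)],$$

where $\Gamma_*(m,n)$ is the correlation in (3) with $m$ links of rate $\nu_*$ before the segment and $n$ after it.

By Theorem 1, $\Gamma_*$ is symmetric, and it is strictly increasing in $|m-n|$ for fixed $m+n$. If $U$ and $V$ are nonempty, it follows that $\Gamma_*(J_U,J_V)<\Gamma_*(0,J_U+J_V)$. Every interior placement is therefore better than the ends.

To compare interior placements, write $U\preceq V$ if each link of $U$ can be matched with its own link of $V$ that is no faster. Geometric laws are log-concave and are ordered in likelihood ratio by their parameter. Sums of independent log-concave variables preserve this order [20]. Hence, for $U\preceq V$ and $m<n$,

$$a_{mn}:=P(J_U=m)P(J_V=n)-P(J_U=n)P(J_V=m)\ge0.$$

If $U\ne V$, then $\mathbb E[J_U]<\mathbb E[J_V]$, so some $a_{mn}$ is positive. For $\nu<\nu'$ and $i<j$, the analogous quantity $b_{ij}$ for the pair $(J_{\nu'},J_\nu)$ is positive.

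The difference $\Gamma_*(m+i,n+j)-\Gamma_*(m+j,n+i)$ is antisymmetric in $(m,n)$ and in $(i,j)$. Therefore

$$\Gamma(U+\nu',V+\nu)-\Gamma(U+\nu,V+\nu')=\sum_{m<n,\;i<j}a_{mn}b_{ij}\big[\Gamma_*(m+i,n+j)-\Gamma_*(m+j,n+i)\big].$$

Every bracket is positive, because its first argument is the less balanced one. By (3), we obtain the following.

**Theorem 2.** *In the model of Sec. III, with arbitrary private rates:*

1. *If $U$ and $V$ are nonempty, then $\bar\Delta(U,V)<\bar\Delta(\emptyset,U+V)=\bar\Delta(U+V,\emptyset)$.*
2. *If $U\preceq V$ and $\nu<\nu'$, then $\bar\Delta(U+\nu,V+\nu')\le\bar\Delta(U+\nu',V+\nu)$, with equality only if $U=V$.*

This settles the error-free four-link dumbbell, which has three private links: the slowest private link should be alone on one side of the bottleneck. If that link is the downlink, the best position for the bottleneck is third.

### D. Bounds on the gain

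**Upper bound.** We keep $s=0$, and write $\langle\cdot,\cdot\rangle$ for the inner product under the $\mathrm{Exp}(\lambda)$ law. Let $u=P_Uf$ and $v=P_Vf$. Since $(Y,Z)$ is exchangeable,

$$\Gamma(U,V)=\langle u,v\rangle-\tfrac12\mathbb E\big[(u(Y)-u(Z))(v(Y)-v(Z))\big].$$

Each $P_\nu$ is self-adjoint by (F1), so $\langle u,v\rangle$ does not depend on the placement. The new gap at a private link is a nondecreasing 1-Lipschitz function of the old one, so $0\le u',v'\le\lambda$. The subtracted term thus lies between $0$ and

$$\tfrac12\lambda^2\mathbb E[(Y-Z)^2]=1-\lambda^2\mathrm{Cov}(Y,Z).$$

Given $n$, both $Y$ and $Z$ have mean $n/\Lambda$. Their conditional covariance is nonnegative, because $Y$ is the sum of $n$ independent interarrival times and $Z$ is nondecreasing in each of them. Hence

$$\mathrm{Cov}(Y,Z)\ge\frac{\mathrm{Var}(n)}{\Lambda^2}=\frac{\theta}{\Lambda\lambda^2}.$$

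It follows that placement changes $\Gamma$ by at most $\lambda/\Lambda$, and $\bar\Delta$ by at most $1/\Lambda$.

**Lower bound.** Take unit-rate links, of which $2m$ are private and $r=Cm$ are shared, and let $\lambda=\theta=m^{-1/2}$. Let $Z^\circ$ be the exit gap obtained by resampling the $n$ interarrival times of the segment and keeping all other weights.

Given $n$, the variables $Y$ and $Z^\circ$ are independent and Erlang$(n,\Lambda)$. Given $Y=y$, the variable $n-1$ is Poisson with mean $\theta y$. The operator $B^\circ g(y)=\mathbb E[g(Z^\circ)\mid Y=y]$ is therefore self-adjoint, and it maps $y^k$ to $2^{-k}y^k$ plus terms of lower degree. Its eigenfunctions are the Laguerre polynomials, with eigenvalues $2^{-k}$, and $f$ is the normalized one of degree one.

Let $u=P_1^mf$, which has mean zero, and let $d_m^2=\|u\|^2-\langle u,f\rangle^2$. Then

$$\langle f,B^\circ P_1^{2m}f\rangle-\langle u,B^\circ u\rangle\ge\tfrac12\|u\|^2-\tfrac12\langle u,f\rangle^2-\tfrac14d_m^2=\tfrac14d_m^2.$$

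The operator $P_1$ is a contraction in $L^4$, and $\|f\|_4^2=3$. By Hölder's inequality, replacing $Z^\circ$ with $Z$ changes each term on the left by at most $6P(Z\ne Z^\circ)^{1/2}$. Thus

$$\lambda(\bar\Delta_{\rm end}-\bar\Delta_{\rm middle})\ge\tfrac14d_m^2-12\,P(Z\ne Z^\circ)^{1/2}.\tag{16}$$

We first bound $d_m$. As in (6), the function $x\mapsto u(x/\lambda)$ has derivative $P(\lambda H_V<x)$, where $V$ consists of $m$ links. By Donsker's theorem, this converges to $P(\sup_{t\le1}(\sqrt2W_t+t)<x)$ for a standard Brownian motion $W$. The limit is not constant in $x$. These functions are 1-Lipschitz and have mean zero, so they converge in $L^2(e^{-x}dx)$ to a function that is not affine. Hence $d_m$ has a positive limit, which does not depend on $C$.

We next bound $P(Z\ne Z^\circ)$. Call a site *good* if some optimal path to it passes through $(0,1)$. If $(n,r)$ is good both before and after resampling, then $Z=Z^\circ$. Every site $(0,k)$ with $k\geq1$ is good, and goodness propagates in two ways:

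- If $(i,k)$ is good, so is $(i,k')$ for $k'>k$. Indeed, a path to $(i,k')$ through $(1,0)$ must meet the optimal path to $(i,k)$ through $(0,1)$, and its initial part can be replaced by the initial part of that path.
- If $(i,k)$ is good and packet $i+1$ waits at link $k$, then $(i+1,k)$ is good.

Divide the segment into $n$ consecutive blocks of $\lfloor r/n\rfloor$ links, ignoring any remainder. Then $(n,r)$ is good if each packet $i$ waits somewhere in block $i$.

If packet $i$ does not wait in its block, then $\sum_k(D_k-S_k)$ is at most its gap behind packet $i-1$ at the entrance of the block. Here the sum runs over the block, $D_k$ are the system times of packet $i-1$, and $S_k$ are the service times of packet $i$. After multiplication by $\lambda$, the mean and variance of the sum both tend to $2C/n$, while the gap is $\mathrm{Exp}(2)$. By Chebyshev's inequality, the limiting probability of this event is at most $2n/C+e^{-2C/n}$.

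Since $n$ is geometric with parameter $1/2$, a union bound and dominated convergence give

$$\lim_{C\to\infty}\limsup_{m\to\infty}P(Z\ne Z^\circ)=0.$$

For a large fixed $C$, the right side of (16) is therefore eventually bounded away from zero. Also, (3) gives $\bar\Delta=(C+2)m+O(\sqrt m)$ for every placement. We have proved the following.

**Theorem 3.** *In the model of Sec. III, the average AoI of any two placements differs by at most $1/(\lambda+\theta)$.*

*Conversely, there are an integer $C$ and a constant $c>0$ with the following property. For all large $m$, on the route with $2m$ private and $Cm$ shared unit-rate links and $\lambda=\theta=m^{-1/2}$, the middle improves on the ends by at least $c/(\lambda+\theta)$.*

On these routes, which have $K=(C+2)m$ links, the gain is of order $\sqrt K$. It is a nonvanishing fraction of $\bar\Delta-K$, the part of the age that exceeds the mean total transmission time.

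### E. The error-prone scenario with rare losses

Suppose that each of the $K$ links erases packets independently with probability at most $\varepsilon$, as in [1]. The event $\{\Delta(\tau)>\tau\}$ says that no update is both generated and delivered in $[0,\tau]$.

As $\varepsilon\to0$, the product-form stationary state converges in total variation, and the probability of an erasure in $[0,\tau]$ vanishes. Hence $P(\Delta>\tau)$ converges to its error-free value.

By (F2), the delay of a surviving update is stochastically at most the error-free delay $T$. Considering the updates generated in $[0,\tau/2]$ gives

$$P(\Delta>\tau)\le e^{-\lambda(1-\varepsilon)^K\tau/2}+\frac{\lambda\tau}{2}P(T>\tau/2).$$

The average AoI therefore converges as well. Each strict inequality between averages in Theorems 1 and 2 persists for all $\varepsilon$ below a positive threshold, which depends on the network. We do not claim that this threshold exceeds the value $0.01$ simulated in [1].

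## V. Numerical evaluation

The smallest nontrivial case has three unit-rate links, one of which is shared. The classical transform of the transient $M/M/1$ workload (see [7]) gives

$$\mathbb E[e^{-aY-bZ}]=\frac{\lambda}{\zeta}\left(1-\frac{ab}{(\kappa+a)(\kappa+b)}\right),$$

where $\zeta=\lambda+a+b$ and $\kappa$ is the positive root of $\kappa^2+(\zeta+\theta-1)\kappa-\zeta=0$. For the private links,

$$(P_1f)'=\lambda(1-e^{-\beta y}),\qquad (P_1^2f)'=\lambda\Big(1-e^{-\beta y}-\frac{\beta y}{1+\beta}e^{-\beta y}\Big).$$

Substituting these in (3) gives the following values for $\lambda=0.3$. No proof above depends on them.

| $\theta$ | Bottleneck load | $\bar\Delta$, first or last | $\bar\Delta$, middle |
|---|---|---|---|
| 0 | 0.3 | 7.1596 | 7.1596 |
| 0.3 | 0.6 | 8.0698 | 8.0673 |
| 0.6 | 0.9 | 15.2608 | 15.2543 |

The first row is Weber's invariance. In the other two the gain is below 0.1%, which would be difficult to detect by simulation. This agrees with Theorem 3: the gain can exceed one time unit only if $\lambda+\theta<1$, and it is large only when the total rate is low, as on the long routes of Sec. IV-D.

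## VI. Conclusions and future work

In an error-free FCFS dumbbell with Poisson traffic and exponential links, the position of the bottleneck has no effect on the delay distribution or on the mean PAoI, but it does affect the AoI. The two ends are equivalent and are the worst placements on average. With equal private links, the whole AoI distribution improves monotonically toward the middle.

Three questions remain open. Theorem 2 concerns averages, and we do not know whether it holds in the stochastic order. With frequent erasures, a later bottleneck receives less traffic, and this effect competes with the advantage of the middle. Finally, routes with several shared segments would require an analogue of (15) for the exchange of two such segments.
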